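# HÖLDER ERROR BOUNDS AND ISOLATED CONSTRAINED MINIMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** McCormick's second order sufficient conditions make a point $x^*$ a strict local minimum of a constrained problem, but other local minima may converge to it. This paper determines which Hölder error bounds exclude that possibility. Suppose that near $x^*$ the distance to the feasible region is at most a multiple of the $\theta$th power of the constraint violation, and that the objective function is twice continuously differentiable. Then $x^*$ is an isolated local minimum, and an isolated stationary point, in three cases: if $\theta\ge 3/4$ and the constraints are twice continuously differentiable; if $\theta>2/3$ and their second derivatives are Lipschitz continuous; and if $\theta>1/2$ and they are infinitely differentiable. The sufficient conditions may be replaced by quadratic growth. Examples in two variables show that none of the three ranges can be enlarged. A second order necessary condition, with multipliers depending on the direction, is obtained for $\theta>2/3$; this range is also exact.

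## 1. Introduction

A point may be better than all of its feasible neighbors and still be a limit of other local minima. A method that seeks local minima can then stop at a wrong point however close to the solution it is started. We study this difficulty for the following problem, whose functions are always assumed twice continuously differentiable.

PROBLEM M. Minimize $f(x)$, $x\in R^n$, subject to
$$g_i(x)\ge 0,\quad i=1,\dots,m,\qquad h_j(x)=0,\quad j=1,\dots,p.$$

Let $F$ be the feasible region and let $\mathcal L=f-\sum u_ig_i+\sum w_jh_j$. Vectors $u,w$ are *multipliers* at $x^*\in F$ if
$$u_i\ge0,\quad u_ig_i(x^*)=0\ \ (i=1,\dots,m),\qquad \nabla\mathcal L(x^*,u,w)=0. \tag{1}$$
A local minimum $x^*$ is *strict* if $f(x)>f(x^*)$ at all other feasible points near it. It is *isolated* if some neighborhood of it contains no other local minimum.

THEOREM 1 (McCormick [10, Theorem 6]). *Let $u,w$ be multipliers at $x^*\in F$. Suppose that $y^T\nabla^2\mathcal L(x^*,u,w)y>0$ for every nonzero $y$ orthogonal to all the $\nabla h_j(x^*)$ and to those $\nabla g_i(x^*)$ for which $u_i>0$. Then $x^*$ is a strict local minimum.*

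The hypotheses continue to hold when a small multiple of $|x-x^*|^2$ is subtracted from $f$. They therefore imply *quadratic growth*: for some $c_0>0$,
$$f(x)\ge f(x^*)+c_0|x-x^*|^2\quad\text{for all } x\in F \text{ near } x^*. \tag{2}$$

In [10] the conclusion of Theorem 1 is called an isolated local minimum. Robinson observed that it is false if the word is given its present meaning.

*Example 1* [12]. Minimize $x^2/2$ subject to $x^6\sin(1/x)=0$, the constraint function being zero at the origin. Theorem 1 applies at the origin, but every feasible point is a local minimum.

One might expect the two constraint qualifications of [10] to remove the difficulty. The first asks for a differentiable feasible arc in each direction allowed by the linearized constraints. The second asks, in each direction orthogonal to the active gradients, for a twice differentiable arc on which the active constraints vanish. The next example, examined in §6, shows that they do not.

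*Example 2.* Given a function $\varphi(\tau)$, positive for small $\tau>0$ and zero for $\tau\le0$, minimize $x_1^2+x_2$ subject to
$$x_1\ge0,\qquad x_2\ge0,\qquad x_1x_2-x_1\varphi(x_1)\ge0 .$$
For $\varphi(\tau)=\tau^2(2+\sin(10\log\tau))$, Theorem 1 applies at the origin and both qualifications hold at every feasible point. Nevertheless the origin is a limit of other local minima.

The positive results in the literature use an error bound. Define the *violation*
$$r(x)=\max\{0,-g_1(x),\dots,-g_m(x),|h_1(x)|,\dots,|h_p(x)|\}.$$
An *error bound of order* $\theta$, where $0<\theta\le1$, holds at $x^*$ if for some $\kappa$
$$\operatorname{dist}(x,F)\le\kappa\,r(x)^\theta\quad\text{for all } x \text{ near } x^*. \tag{3}$$
A bound of any order implies those of lower order. Analytic constraints always satisfy a bound of some order [9], and the Mangasarian–Fromovitz condition gives order one.

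Under the Mangasarian–Fromovitz condition, Robinson [12] proved isolation when second order sufficient conditions hold for every multiplier, and Anitescu [1] proved it from (2) alone. Chieu, Hien, Nghia and Tuan [3] showed that an error bound of order one is enough; their work treats, more generally, prox-regular and twice epi-differentiable functions. In a different direction, Drusvyatskiy and Ioffe [4] showed that no qualification is needed for semialgebraic problems.

We ask how far the order in (3) can be lowered. We know of no earlier result on this question for $\theta<1$. The answer depends on the smoothness of the constraints.

| Constraint functions | The minimum in Theorem 1 is isolated if | It need not be isolated if |
|---|---|---|
| twice continuously differentiable | $\theta\ge3/4$ | $\theta<3/4$ |
| with Lipschitz second derivatives | $\theta>2/3$ | $\theta\le2/3$ |
| infinitely differentiable | $\theta>1/2$ | $\theta\le1/2$ |

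Slightly more than isolation will be proved. The *tangent cone* $T(x)$ at $x\in F$ consists of the limits of vectors $(x^k-x)/\tau_k$ with $x^k\in F$ and $\tau_k\downarrow0$. The point $x$ is *stationary* if $e^T\nabla f(x)\ge0$ for all $e\in T(x)$. Local minima are stationary, and so are points at which multipliers exist.

*Descent property.* The point $x^*$ has the descent property if there is $c>0$ such that, for every feasible $x\ne x^*$ near $x^*$, some unit vector $e\in T(x)$ satisfies
$$e^T\nabla f(x)\le-c|x-x^*|. \tag{4}$$

This property excludes all other stationary points from a neighborhood of $x^*$.

In §2 we show that a Hölder error bound is linear up to a power of $|x-x^*|$, and we give a way of passing from chords of $F$ to tangents. A second order necessary condition follows in §3. The first two lines of the table are proved in §4 and the third in §5. The counterexamples are in §6.

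## 2. Consequences of an error bound

In the proofs we take $x^*=0$ and $f(0)=0$, replace each equality by two inequalities, and discard the constraints that are inactive at $0$. Thus the constraints are $g_i\ge0$, $i=1,\dots,m$, with $g_i(0)=0$. These changes do not affect $F$ or $r$ near $0$.

All points considered lie in a small ball about $0$, on which $K$ bounds the norms of the gradients and Hessians of $f$ and the $g_i$. The letter $C$ stands for positive constants depending only on the problem and on the constants in (2) and (3). Put
$$\omega(t)=\max_i\max_{|x|\le t}\|\nabla^2g_i(x)-\nabla^2g_i(0)\| .$$

A function $G=\sum\lambda_ig_i$ will be called a *singular combination* if $\lambda_i\ge0$, $\sum\lambda_i=1$ and $\nabla G(0)=0$. For every such function,
$$G\ge0\ \text{ on } F,\qquad G(0)=0,\qquad |\nabla G(x)|\le K|x| . \tag{5}$$

The first lemma needs no error bound. Its proof uses the penalty device familiar from [8].

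LEMMA 1. *For every $x$ near $0$ there is a point $\hat x$ with $|\hat x-x|\le Cr(x)$ such that either $\hat x\in F$, or $G(\hat x)=-r(\hat x)<0$ for some singular combination $G$.*

*Proof.* Consider the nonempty index sets $I$ for which $0$ is not in the convex hull of the $\nabla g_i(0)$, $i\in I$. For each of them there is a unit vector $d_I$ with $d_I^T\nabla g_i(0)>0$ for all $i\in I$. Choose $\gamma>0$ and a closed ball $U$ about $0$ on which $d_I^T\nabla g_i\ge2\gamma$ for all these $I$ and all $i\in I$.

Let $\hat x$ minimize $r(\xi)+\gamma|\xi-x|$ over $\xi\in U$. Then $|\hat x-x|\le r(x)/\gamma$, so $\hat x$ is interior to $U$ when $x$ is small. Suppose $r(\hat x)>0$, and let $I=\{i\mid g_i(\hat x)=-r(\hat x)\}$. If $I$ were one of the sets above, a move along $d_I$ would decrease $r$ at a rate of at least $2\gamma$ and increase the penalty at a rate of at most $\gamma$. This is impossible. Hence some convex combination of the $g_i$, $i\in I$, is singular, and its value at $\hat x$ is $-r(\hat x)$. ∎

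LEMMA 2. *Suppose (3) holds with $\theta<1$. Then for $x$ near $0$,*
$$r(\hat x)\le C|x|^{1/(1-\theta)}, \tag{6}$$
$$\operatorname{dist}(x,F)\le Cr(x)+C|x|^{\theta/(1-\theta)} . \tag{7}$$

*Proof.* Since $r(x)\le K|x|$, we have $|\hat x|\le C|x|$. Assume $r(\hat x)>0$, and let $v$ be a feasible point nearest to $\hat x$. Then $|v|\le2|\hat x|$ because $0\in F$. By (5) and (3),
$$r(\hat x)\le G(v)-G(\hat x)\le2K|\hat x|\,|v-\hat x|\le C|x|\,r(\hat x)^\theta .$$
This gives (6). Inequality (7) follows from $\operatorname{dist}(x,F)\le|x-\hat x|+\kappa r(\hat x)^\theta$. ∎

Tangents will be obtained from chords by repeated bisection. Given $x,v\in F$, put $v_0=v$, and let $v_{j+1}$ be a feasible point nearest to the midpoint $a_j=(x+v_j)/2$. Set $e_j=2^j(v_j-x)$. Then $e_0=v-x$ and
$$|e_{j+1}-e_j|=2^{j+1}\operatorname{dist}(a_j,F). \tag{8}$$
If the $e_j$ converge, their limit belongs to $T(x)$. Since both ends of each chord are feasible,
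$$r(a_j)\le K|v_j-x|^2/8 . \tag{9}$$

The next lemma is a Hölder form of an inequality by which Federer characterized sets of positive reach [6].

LEMMA 3. *Suppose (3) holds with $\theta>1/2$. For $x,v\in F$ near $0$ there is $e\in T(x)$ with $|e-(v-x)|\le C|v-x|^{2\theta}$.*

*Proof.* Let $\ell=|v-x|$. As long as $|e_j|\le2\ell$, relations (3), (8) and (9) give
$$|e_{j+1}-e_j|\le C\ell^{2\theta}2^{-j(2\theta-1)} .$$
The sum of the right-hand sides over all $j$ is at most $C\ell^{2\theta}$, and this is at most $\ell$ when $\ell$ is small. By induction $|e_j|\le2\ell$ for every $j$, and $e=\lim e_j$ is the required vector. ∎

A better estimate is available for a chord that points nearly toward the origin. A singular combination that is negative near such a chord can have very little positive curvature along it.

LEMMA 4. *Suppose (3) holds with $\theta<1$. Let $x,v\in F$, with $t=|x|$ small and $0<\ell=|v-x|\le t$. Put*
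$$d=(v-x)/\ell,\qquad \delta=|d+x/t|,\qquad \varepsilon=\delta+t+\omega(3t).$$
*Then the midpoint $a=(x+v)/2$ satisfies*
$$\operatorname{dist}(a,F)\le C\ell^2+C\big[\min\{t^{1/(1-\theta)},\ \varepsilon\ell^2\}\big]^\theta . \tag{10}$$

*Proof.* Apply Lemma 1 to $a$. By (9), $|\hat a-a|\le C\ell^2$, and so $|\hat a|\le3t$. In view of (3) and (6), it suffices to prove $r(\hat a)\le C\varepsilon\ell^2$. We may assume that $G(\hat a)=-r(\hat a)<0$ for a singular combination $G$. Let $H=\nabla^2G(0)$.

We have
$$\hat a=-(t-\ell/2)d+b,\qquad b=t(d+x/t)+(\hat a-a),\qquad |b|\le Ct(\delta+t).$$
Taylor's theorem and $G(\hat a)<0$ give $\hat a^TH\hat a\le9t^2\omega(3t)$. Since $t-\ell/2\ge t/2$ and $\delta\le2$, it follows that $d^THd\le C\varepsilon$. Thus $d^T\nabla^2G\,d\le C\varepsilon$ on the whole segment from $x$ to $v$.

The function $G$ is nonnegative at both ends of this segment, so $G(a)\ge-C\varepsilon\ell^2$. Finally, by (5),
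$$G(\hat a)\ge G(a)-Ct\ell^2\ge-C\varepsilon\ell^2 .\qquad∎$$

## 3. Second order necessary conditions

If $\theta>2/3$, the exponent $\theta/(1-\theta)$ exceeds two, and (7) gives
$$\operatorname{dist}(x,F)\le Cr(x)+o(|x|^2). \tag{11}$$
(When $\theta=1$, apply Lemma 2 with a lower order.) For second order purposes such a bound is as good as a linear one.

Call $y$ *critical* at $x^*$ if $y^T\nabla f(x^*)\le0$, $y^T\nabla g_i(x^*)\ge0$ for the active $g_i$, and $y^T\nabla h_j(x^*)=0$ for all $j$. The following theorem is known for $\theta=1$; see [7] and [11]. Once (11) is available, the usual proof applies.

THEOREM 2 (Second order necessary conditions). *Suppose an error bound of order $\theta>2/3$ holds at a local minimum $x^*$. Then for each critical $y$ there are multipliers $u,w$, which may depend on $y$, such that*
$$y^T\nabla^2\mathcal L(x^*,u,w)\,y\ge0 .$$

*Proof.* All derivatives are taken at $0$. Let $I=\{i\mid y^T\nabla g_i=0\}$, and let $Z$ be the set of $z$ satisfying
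$$z^T\nabla g_i+y^T\nabla^2g_i\,y\ge0,\qquad i\in I .$$
As $\tau\downarrow0$ we have $r(\tau y)=O(\tau^2)$. By (11) there are feasible points $\tau y+\tau^2z_\tau/2$ with $z_\tau$ bounded. Any limit point of the $z_\tau$ lies in $Z$, so $Z$ is not empty.

For any $z\in Z$, the violation at $\tau y+\tau^2z/2$ is $o(\tau^2)$. By (11) this point is within $o(\tau^2)$ of $F$. Since $0$ is a local minimum and $y^T\nabla f\le0$, we obtain $z^T\nabla f+y^T\nabla^2f\,y\ge0$.

The duality theorem of linear programming, applied to the minimization of $z^T\nabla f$ over $Z$, now gives $u_i\ge0$, $i\in I$, with
$$\nabla f=\sum_{i\in I}u_i\nabla g_i,\qquad y^T\nabla^2f\,y-\sum_{i\in I}u_i\,y^T\nabla^2g_i\,y\ge0 .$$
Take the other $u_i$ equal to zero. ∎

## 4. Sufficient conditions for an isolated minimum

THEOREM 3 (Isolated minima). *Suppose that (2) holds at $x^*\in F$, as it does under the hypotheses of Theorem 1. Suppose also that an error bound of order $\theta$ holds at $x^*$, and that either*

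(a) *$\theta\ge3/4$, or*

(b) *$\theta>2/3$ and the second derivatives of the constraint functions are Lipschitz continuous near $x^*$.*

*Then $x^*$ has the descent property. In particular it is an isolated local minimum and an isolated stationary point.*

From a feasible point $x$ we shall first find a chord along which $f$ decreases, and then replace the chord by a tangent. In the rest of this section $t=|x|$, and $s$ is a fixed number with $0<s\le1/2$. The symbols $O$ and $o$ refer to $t\to0$. They are uniform in $x$ but may depend on $s$. The constants $C$ do not depend on $s$.

Use will be made of Hoffman's lemma [13]: for any matrix $A$, the distance from $x$ to the cone $\{y\mid Ay\ge0\}$ is at most a constant, depending only on $A$, times $\max_i\max\{0,-(Ax)_i\}$.

LEMMA 5. *Suppose (2) and (11) hold. There is $c_1>0$, independent of $s$, such that for every $x\in F$ near $0$ some $v\in F$ satisfies*
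$$|v-(1-s)x|=O(t^2),\qquad f(v)\le f(x)-c_1st^2+o(t^2). \tag{12}$$

*Proof.* Put $\sigma=1-s$. We distinguish two cases by means of a constant $N$, fixed in the first of them.

(i) Suppose $f(x)\ge Nt^2$. Let $\xi=\sigma x$. If $\phi$ is $f$ or one of the $g_i$, then $\phi(0)=0$, and hence
$$|\phi(\xi)-\sigma\phi(x)|\le Kst^2/2 .$$
Thus $r(\xi)\le Kst^2/2$. By (11), a feasible point $v$ nearest to $\xi$ satisfies $|v-\xi|\le Cst^2+o(t^2)$. It follows that
$$f(v)\le f(x)-Nst^2+C'st^2+o(t^2),$$
where $C'$ depends on neither $s$ nor $N$. Fix $N=C'+1$.

(ii) Suppose $f(x)<Nt^2$. Then $x^T\nabla f(0)\le(N+K)t^2$, and $x^T\nabla g_i(0)\ge-Kt^2$ for all $i$. By Hoffman's lemma, $x=y+z$ with $y$ critical and $|z|\le Ct^2$. Let
$$\xi=\sigma y+\sigma^2z=\sigma x+O(t^2).$$
For $\phi$ as above, comparison of the Taylor expansions of $\phi(\xi)$ and $\phi(x)$ gives
$$\phi(\xi)=\sigma^2\phi(x)+\sigma s\,y^T\nabla\phi(0)+o(t^2).$$
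Since $y$ is critical, $r(\xi)=o(t^2)$ and $f(\xi)\le\sigma^2f(x)+o(t^2)$. By (11) there is $v\in F$ with $|v-\xi|=o(t^2)$. Using (2) and $1-\sigma^2\ge s$, we obtain
$$f(v)\le f(x)-c_0st^2+o(t^2).$$

In both cases (12) holds with $c_1=\min\{1,c_0\}$. ∎

The exponent $3/4$ enters in the next lemma. The first term in the minimum in (10) controls the long chords of the bisection, and the second controls the short ones. At $\theta=3/4$ the two ranges just meet.

LEMMA 6. *Assume (3) and either* (a) *or* (b). *There is $C_1$, independent of $s$ and $M$, with the following property. If $M$ is fixed and $x,v\in F$ satisfy $|v-(1-s)x|\le Mt^2$, then some $e\in T(x)$ satisfies*
$$|e-(v-x)|\le C_1s^2t^2+o(t^2). \tag{13}$$
*Here the term $o(t^2)$ may depend on $M$.*

*Proof.* We may take $\theta=3/4$ in case (a), and $\theta<1$ in case (b). Let $C_1$ be sixteen times the coefficient of $\ell^2$ in (10), and let $M'=M+C_1+1$. Carry out the bisection of §2. We show by induction that, for $t$ small enough,
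$$|e_j+sx|\le M't^2\quad\text{for all } j. \tag{14}$$
This is true for $j=0$.

Suppose (14) holds for the indices $0,\dots,J$. For these indices the lengths $\ell_j=|v_j-x|$ satisfy
$$0<\ell_j\le2^{1-j}st\le2^{-j}t,$$
and the unit vector $e_j/|e_j|$ is within $2M't/s$ of $-x/t$. Therefore (10) holds for each $a_j$ with the common value
$$\varepsilon=2M't/s+t+\omega(3t).$$
Summing (8), we find
$$\sum_{j=0}^{J}|e_{j+1}-e_j|\le C_1s^2t^2+CR,\qquad R=\sum_{j=0}^\infty2^j\big[\min\{t^{1/(1-\theta)},\ \varepsilon4^{-j}t^2\}\big]^\theta. \tag{15}$$

In case (a), divide the series $R$ according as $2^j\le\varepsilon^{1/2}/t$ or not. The first part is at most
$$t^3\cdot2\varepsilon^{1/2}/t=2\varepsilon^{1/2}t^2 .$$
In the second part the $j$th term is at most $\varepsilon^{3/4}t^{3/2}2^{-j/2}$, so that part is at most
$$4\varepsilon^{3/4}t^{3/2}\,(t/\varepsilon^{1/2})^{1/2}=4\varepsilon^{1/2}t^2 .$$
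The second derivatives are continuous, so $\varepsilon\to0$ and $R=o(t^2)$.

In case (b) we have $\varepsilon=O(t)$. Hence
$$R\le(\varepsilon t^2)^\theta\sum_{j=0}^\infty2^{-j(2\theta-1)}=O(t^{3\theta})=o(t^2).$$

In either case $CR\le t^2$ for $t$ below a bound that does not depend on $J$. Then (15) gives (14) for the index $J+1$. Consequently (15) holds for every $J$, the $e_j$ converge, and their limit satisfies (13). ∎

*Proof of Theorem 3.* Under either hypothesis, (11) holds. Given a feasible $x\ne0$ near $0$, take $v$ from Lemma 5 and then $e$ from Lemma 6. For small $t$, both $|v-x|$ and $|e|$ are at most $2st$. By Taylor's theorem and (12),
$$(v-x)^T\nabla f(x)\le-c_1st^2+2Ks^2t^2+o(t^2).$$
Together with (13) this yields
$$e^T\nabla f(x)\le-c_1st^2+K(2+C_1)s^2t^2+o(t^2).$$
Fix $s$ so small that $K(2+C_1)s\le c_1/4$. For all sufficiently small $t$ the right-hand side is at most $-c_1st^2/2$. Thus $e\ne0$, and $e/|e|$ satisfies (4) with $c=c_1/4$. ∎

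Theorems 2 and 3 extend to these error bounds the characterizations of quadratic growth known for order one [3].

COROLLARY. *Assume (3) and either* (a) *or* (b). *The following are equivalent.*

(i) *Quadratic growth holds at $x^*$.*

(ii) *Multipliers exist at $x^*$, and for each nonzero critical $y$ some multipliers satisfy $y^T\nabla^2\mathcal L(x^*,u,w)y>0$.*

(iii) *The point $x^*$ is a local minimum and has the descent property.*

*Proof.* If (i) holds, Theorem 3 gives (iii), and Theorem 2 applied to $f-c_0|x|^2$ gives (ii). The converse implications are known and need no qualification (for (iii), compare [5]). We include the arguments.

Suppose (i) fails. Then there are nonzero feasible $x^k\to0$ with $f(x^k)\le|x^k|^2/k$. A limit point $y$ of $x^k/|x^k|$ is critical. For any multipliers, $\mathcal L\le f$ on $F$, so $y^T\nabla^2\mathcal L\,y\le0$. Hence (ii) fails.

Suppose in addition that $0$ is a local minimum, and put $t_k=|x^k|$. Let $\xi^k$ minimize
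$$f(\xi)+(2t_k/k)|\xi-x^k|$$
over the feasible $\xi$ with $|\xi|\le2t_k$. For large $k$ we have $f\ge0$ on this set, so $|\xi^k-x^k|\le t_k/2$. Every unit vector $e\in T(\xi^k)$ then satisfies
$$e^T\nabla f(\xi^k)\ge-2t_k/k\ge-4|\xi^k|/k .$$
Hence (iii) fails. ∎

## 5. Constraints with higher derivatives

For smoother constraints the long chords can be found in a semialgebraic approximation of $F$, and Lemma 3 suffices for the short ones.

THEOREM 4 (Smooth constraints). *Suppose that (2) holds at $x^*\in F$, that the constraint functions are $k$ times continuously differentiable, and that an error bound of order $\theta>1/2+1/k$ holds at $x^*$. Then $x^*$ has the descent property. In particular, for infinitely differentiable constraints any order $\theta>1/2$ is sufficient.*

Use will be made of the curve selection lemma [2, Proposition 8.1.13]: if $0$ is in the closure of a semialgebraic set, there is an analytic arc $\xi(\tau)$ with $\xi(0)=0$ which lies in the set for small $\tau>0$. Step (ii) below is a special case of the result of Drusvyatskiy and Ioffe [4], proved here in the form needed.

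*Proof.* (i) The hypothesis on $\theta$ implies $(k\theta-1)(2\theta-1)>1$. Choose $\nu$ with
$$\frac1{2\theta-1}<\nu<k\theta-1 . \tag{16}$$
Then $\nu>1$ and $k\theta>2$. Let $P_i$ be the Taylor polynomial of $g_i$ of degree $k$ at $0$, and let $Q$ be that of $f$ of degree two. The set
$$A=\{\xi\mid P_i(\xi)\ge-|\xi|^k,\ i=1,\dots,m\}$$
is closed and semialgebraic, and near $0$ it contains $F$. For $\xi\in A$ near $0$ we have $r(\xi)\le2|\xi|^k$, and hence
$$\operatorname{dist}(\xi,F)\le C|\xi|^{k\theta}. \tag{17}$$
Since $k\theta>2$, it follows from (2) and (17) that, for some $c>0$,
$$Q(\xi)\ge c|\xi|^2\quad\text{for all } \xi\in A \text{ near } 0. \tag{18}$$

(ii) Let $S$ be the set of nonzero $\xi\in A$ such that
$$Q(\zeta)\ge Q(\xi)-c|\xi|\,|\zeta-\xi|$$
for all $\zeta\in A$ in some neighborhood of $\xi$. By the Tarski–Seidenberg theorem, $S$ is semialgebraic. We claim that $0$ is not in its closure.

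Otherwise, let $\xi(\tau)$ be an analytic arc from $0$ into $S$. Taking for $\zeta$ the earlier points of this arc gives
$$\frac{d}{d\tau}Q(\xi(\tau))\le c\,|\xi(\tau)|\,|\xi'(\tau)| .$$
Integrating, and using the leading term of the power series of $\xi$, we obtain $Q(\xi(\tau))\le(c/2+o(1))|\xi(\tau)|^2$. This contradicts (18).

(iii) Let $x\in F$, with $t=|x|>0$ small, and put $\ell=t^\nu$. Let $\xi$ minimize
$$Q(\xi)+(ct/2)|\xi-x|$$
over the points of $A$ with $|\xi-x|\le\ell$. Then $|\xi|\ge t/2$. If $|\xi-x|<\ell$, the point $\xi$ would belong to $S$, contrary to (ii). Therefore
$$|\xi-x|=\ell,\qquad Q(\xi)\le Q(x)-ct\ell/2 .$$
Since $\ell=o(t)$ and $\nabla f(x)-\nabla Q(x)=o(t)$, this gives
$$(\xi-x)^T\nabla f(x)\le-ct\ell/2+o(t\ell).$$

By (16) and (17) there is $v\in F$ with $|v-\xi|=O(t^{k\theta})=o(t\ell)$. By (16) and Lemma 3 there is $e\in T(x)$ with $|e-(v-x)|=O(\ell^{2\theta})=o(t\ell)$. Thus
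$$|e|=(1+o(1))\ell,\qquad e^T\nabla f(x)\le-(c/2+o(1))t\ell ,$$
which proves the descent property. ∎

For a finite $k\ge3$, Theorems 3 and 4 give the descent property when $\theta>\min\{2/3,\,1/2+1/k\}$. Example 3 below excludes $\theta=1/2$. We have not determined the exact range for these intermediate classes.

## 6. Examples

We return to Example 2. Suppose that $\tau\varphi(\tau)$ is twice continuously differentiable and that
$$0<\varphi(\tau)\le3\tau^q\quad\text{for small }\tau>0,$$
where $q\ge2$. Near the origin the feasible region is
$$F=\{x\mid x_1\ge0,\ x_2\ge\varphi(x_1)\}.$$
With $u=(0,1,0)$ the Lagrangian is $x_1^2$, and the vectors to be tested in Theorem 1 are those of the form $(y_1,0)^T$. Hence Theorem 1 applies.

An error bound of order $q/(q+1)$ holds. To see this, project $x$ on the nonnegative quadrant. This moves $x$ by at most $2r(x)$ and multiplies the violation by at most a constant, so it is enough to consider infeasible points of the quadrant. For such a point, $\Delta=\varphi(x_1)-x_2$ satisfies $0<\Delta\le3x_1^q$. Therefore
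$$r(x)=x_1\Delta\ge\Delta(\Delta/3)^{1/q},\qquad \operatorname{dist}(x,F)\le\Delta\le Cr(x)^{q/(q+1)} .$$

*Sharpness of Theorem 3.* For $0\le\beta<1$ take
$$\varphi(\tau)=\tau^{2+\beta}(2+\sin\psi(\tau)),$$
where $\psi(\tau)=10\log\tau$ if $\beta=0$, and $\psi(\tau)=-10\tau^{-\beta}/\beta$ otherwise. In both cases $\psi'(\tau)=10\tau^{-1-\beta}$.

The first derivative of $\tau\varphi(\tau)$ is $O(\tau^2)$ and the second is $O(\tau^{1-\beta})$, so the constraints are twice continuously differentiable. When $\beta=0$ the third derivative is bounded near $0$, so their second derivatives are Lipschitz continuous there. An error bound of order
$$\theta=\frac{2+\beta}{3+\beta}$$
holds. This order equals $2/3$ for $\beta=0$ and tends to $3/4$ as $\beta\to1$.

On the lower boundary of $F$ the objective function is $\mu(\tau)=\tau^2+\varphi(\tau)$, and
$$\mu'(\tau)=\tau\big[2+(2+\beta)\tau^\beta(2+\sin\psi)+10\cos\psi\big].$$
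For $\tau\le1$ this is positive where $\cos\psi=1$ and negative where $\cos\psi=-1$. Since $\psi\to-\infty$ as $\tau\downarrow0$, the function $\mu$ has local minima $\tau_j\downarrow0$. As $f(x)\ge\mu(x_1)$ on $F$, the points $(\tau_j,\varphi(\tau_j))$ are local minima of the problem. Thus neither (a) nor (b) can be weakened.

Both qualifications of [10] hold at every feasible point of these problems.

- At the origin, a direction $y\ge0$ is tangent to the differentiable feasible arc $(\tau y_1,\ \tau y_2+\varphi(\tau y_1))$. No nonzero vector is orthogonal to all the active gradients.
- At $(0,x_2)$ with $x_2>0$, the region is locally a half-plane, and both active constraints vanish on its boundary line.
- At the remaining boundary points only the third constraint is active, and its gradient is not zero.

*An application of Theorem 3.* Take instead $\varphi(\tau)=\tau^3(2+\sin\tau^{-3/4})$. The second derivative of $\tau\varphi(\tau)$ is $O(\tau^{1/2})$, and an error bound of order $3/4$ holds. Hence the origin is isolated for every twice continuously differentiable objective function having quadratic growth there.

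The results quoted in §1 do not apply to this region. The points $(\tau,0)$ show that no error bound of order one holds. Moreover $\varphi'\to0$, while $\varphi''$ is unbounded above and below near $0$. The region is therefore neither semialgebraic nor prox-regular at the origin.

*Sharpness of Theorem 2.* Minimize $x_2-x_1^2/2$ subject to
$$x_1\ge0,\qquad x_2\ge0,\qquad x_1x_2-x_1^3\ge0 .$$
The argument above gives an error bound of order $2/3$, and the origin is a minimum because $x_2\ge x_1^2$ on $F$. The multipliers are $(0,1,u_3)$ with $u_3\ge0$. For the critical vector $y=(1,0)^T$, every one of them gives $y^T\nabla^2\mathcal L\,y=-1$. Thus Theorem 2 fails at $\theta=2/3$, even for polynomial constraints.

The last example shows that the range $\theta>1/2$ in Theorem 4 is exact.

*Example 3.* Let $\chi(\tau)=e^{-1/\tau}\sin(1/\tau)$ for $\tau>0$, and $\chi(\tau)=0$ otherwise. Minimize $x_1^2+x_2$ subject to
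$$x_2\ge0,\qquad x_2^2-\chi(x_1)\ge0 .$$

All the functions are infinitely differentiable, and Theorem 1 applies at the origin with $u=(1,0)$. At an infeasible point with $x_2\ge0$,
$$\operatorname{dist}(x,F)\le\sqrt{\chi(x_1)}-x_2\le\sqrt{\chi(x_1)-x_2^2}=r(x)^{1/2}.$$
Points with $x_2<0$ are treated by projection as before. Hence an error bound of order $1/2$ holds.

Let $\tau_j=1/(2\pi j)$. Then $\chi(\tau_j)=0$ and $\chi'(\tau_j)<0$. At a feasible point with $x_1\ge\tau_j$, the objective function is at least $\tau_j^2$. At a feasible point with $x_1=\tau_j-\eta$, where $\eta>0$ is small, it is at least
$$\tau_j^2-2\tau_j\eta+\sqrt{|\chi'(\tau_j)|\,\eta/2}>\tau_j^2 .$$
Each point $(\tau_j,0)$ is therefore a local minimum, and these points converge to the origin.
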